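# On the Identifiability of Latent Time Series Models through a Single Filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** A latent model is a sum of unobserved processes, and its parameters can only be estimated if the sum determines them. Guerrier and Molinari (2016) stated that the covariance function determines the parameters of a sum of white noise, quantization noise and $K$ first-order autoregressions. The existing arguments for this theorem go through a Jacobian determinant. In this paper we prove it in a few lines, using an explicit polynomial filter, in the tradition of Prony, that removes every component except one. The proof uses no matrix, derivative or limit and quotes no auxiliary result. It gives global injectivity from the first $2K+2$ autocovariances, and this number cannot be lowered. We also treat the moving average and spatial versions of the theorem and discuss the consequences for some extremum estimators.

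## 1. Introduction

An estimator built on second moments cannot distinguish between two parameter values that produce the same covariances. Writing $\boldsymbol\varphi(\boldsymbol\theta)$ for the covariances implied by a parameter vector $\boldsymbol\theta$, its consistency therefore requires the *identifiability* condition

$$\boldsymbol\varphi(\boldsymbol\theta)=\boldsymbol\varphi(\tilde{\boldsymbol\theta})\quad\Longrightarrow\quad\boldsymbol\theta=\tilde{\boldsymbol\theta}$$

(see e.g. Newey and McFadden, 1994). This condition needs checking for *latent* models, where only the sum of several processes is observed and a change in one of them might be offset by changes in the others.

The main theorem of Guerrier and Molinari (2016, Theorem 2.1) asserts this condition for the sum of a white noise, a quantization noise and finitely many first-order autoregressions. Their argument expands the Jacobian determinant of $\boldsymbol\varphi$ along a binary tree, reduces it to a determinant of confluent Vandermonde type, and concludes with a mean value formula. The last step needs an additional argument, because a vector-valued map can have a full-rank Jacobian everywhere without being injective, as $t\mapsto(\cos t,\sin t)$ shows. Xu et al. (2019, Lemma 1) later treated a multivariate extension through a general theorem on global identification. That route requires checking smoothness and behaviour at the boundary as well as the determinant.

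The work closest in method concerns sums of exponentials and discrete measures. Cancelling geometric sequences with a polynomial is the idea of de Prony (1795). A modern uniqueness proof along these lines is in Diederichs et al. (2021, Theorem 2), where one Vandermonde system determines the nodes and a second determines the weights. Their Theorem 3 derives uniqueness from interpolation on the union of two supports. Wu and Yang (2020, Lemma 4 of the arXiv version) likewise use interpolation to prove the classical fact that a distribution with $k$ atoms is determined, among such distributions, by $2k-1$ moments (see also Lindsay, 1989).

We borrow both the cancelling polynomial and the union of supports, and claim neither as new. Indeed, the theorem could also be deduced by applying such uniqueness results, or the Vandermonde determinant behind them, to the lags $h\ge2$. Our contribution is a direct proof in which no linear system or interpolation problem remains. We write down one product of linear factors, whose double root at zero removes both noises, and a single evaluation then identifies an autoregressive coefficient and its variance together. Beyond the formula for the covariance, the only fact used is that a product vanishes exactly when one of its factors does.

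Section 2 presents the models, the filtering identity and the results. Section 3 describes what follows for likelihood and moment estimators, and why the same conclusion fails for the wavelet variance. Section 4 gives closing remarks, and the proofs are collected in Appendix A.

## 2. Injection of Covariance Models by Filtering

Let us first recall the stationary components and their autocovariances at lags $h\ge0$, keeping the process and model labels of Guerrier and Molinari (2016). All variance parameters are positive.

(T1) *White noise* with parameter $\sigma^2$. Its autocovariance is $\sigma^2$ at lag 0 and zero afterwards.

(T2) *Quantization noise* with parameter $Q^2$. Its autocovariance is $2Q^2$ at lag 0, $-Q^2$ at lag 1 and zero afterwards.

(T5) *Moving average* of order one with parameters $\varrho\in(-1,1)$ and $\varsigma^2$. Its autocovariance is $(1+\varrho^2)\varsigma^2$ at lag 0, $\varrho\varsigma^2$ at lag 1 and zero afterwards.

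(T6) *Autoregression* of order one with parameters $\rho\in(-1,1)$ and $\upsilon^2$. Its autocovariance is $a\rho^h$, where $a=\upsilon^2/(1-\rho^2)>0$.

The spatial components have a range $\phi>0$ and a variance $\sigma^2$:

(S1) *Exponential model*, with covariance $\sigma^2\exp(-d/\phi)$ at distance $d$.

(S2) *Gaussian model*, with covariance $\sigma^2\exp(-d^2/\phi^2)$ at distance $d$.

From these we form three classes of latent models:

**Model 1** The sum of one (T1), one (T2) and $K$ (T6) processes.

**Model 2** The sum of one (T5) and $K$ (T6) processes.

**Model 3** The sum of $N$ spatial processes of one given type, (S1) or (S2).

We work under the following conditions, the second of which concerns only the time series models:

**(C1)** The components of the sum are independent.

**(C2)** The autoregressive coefficients are non-zero and satisfy $\rho_1<\dots<\rho_K$.

These are the hypotheses of the original theorem, without its smoothness condition on the Jacobian. Under (C1), the autocovariance of **Model 1** or **Model 2** is

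$$\varphi_h(\boldsymbol\theta)=u_h+\sum_{j=1}^K a_j\rho_j^h, \tag{2.1}$$

where $u_h=0$ for $h\ge2$. In **Model 1** we have $u_0=\sigma^2+2Q^2$ and $u_1=-Q^2$.

Now let $P(x)=\sum_{h\ge2}p_hx^h$ be a polynomial without constant or linear term. Multiplying (2.1) by $p_h$ and summing over $h$ gives

$$\sum_{h\ge2}p_h\,\varphi_h(\boldsymbol\theta)=\sum_{j=1}^K a_jP(\rho_j). \tag{2.2}$$

The filter $(p_h)$ thus removes the noise, together with every autoregression whose coefficient is a root of $P$. A suitable choice of roots delivers the main theorem.

**Theorem 2.1.** *Under Conditions (C1) and (C2), the covariance function of **Model 1** is injective. More precisely, $\varphi_0(\boldsymbol\theta),\dots,\varphi_{2K+1}(\boldsymbol\theta)$ determine $\boldsymbol\theta=(\rho_1,\upsilon_1^2,\dots,\rho_K,\upsilon_K^2,\sigma^2,Q^2)$.*

The proof is in Appendix A.1 and relies only on (2.1) and (2.2). It allows coefficients of either sign, including pairs with $\rho_i=-\rho_j$. Since the form of $u_0$ and $u_1$ enters only in its last line, we also obtain the following corollary.

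**Corollary 2.1.** *Under Conditions (C1) and (C2), the autocovariances at lags $0,\dots,2K+1$ determine the parameters of **Model 2**.*

Indeed, the same proof determines the pairs $(\rho_j,a_j)$, and (2.1) then gives $u_0=(1+\varrho^2)\varsigma^2$ and $u_1=\varrho\varsigma^2$. The ratio $u_1/u_0=\varrho/(1+\varrho^2)$ is strictly increasing on $(-1,1)$, so it determines $\varrho$, after which $u_0$ determines $\varsigma^2$.

The Jacobian plays no part in these proofs. Its rank nevertheless matters for asymptotic normality, and it too can be read from (2.2) without computing a determinant (see Appendix A.2).

**Lemma 2.1.** *For **Model 1** under Conditions (C1) and (C2), the Jacobian of $\boldsymbol\theta\mapsto(\varphi_0,\dots,\varphi_{2K+1})$ is invertible at every point.*

**Remark 2.1.** *By Lemma 2.1 and the inverse function theorem, any $\boldsymbol\theta$ can be perturbed so that $\varphi_{2K+1}$ changes while $\varphi_0,\dots,\varphi_{2K}$ stay fixed. The range of lags in Theorem 2.1 therefore cannot be shortened.*

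For the spatial models the available distances need not be equally spaced. We can still remove all components but one if we replace the filter by a differential operator, as is done in Appendix A.3.

**Theorem 2.2.** *Under Condition (C1), and with $\phi_1<\dots<\phi_N$, the covariances at any $2N$ distinct distances determine the parameters of **Model 3**.*

## 3. Consequences for Extremum Estimators

We now turn to the estimation of the time series models, taking (C1) and (C2) to hold throughout and denoting the true parameter by $\boldsymbol\theta_0$.

### 3.1. Likelihood and Moment Estimators

The covariance matrix of $2K+2$ consecutive observations contains all the lags used above. Distinct parameter values thus give these observations distinct distributions, which is the identification condition for maximum likelihood.

For the Generalized Method of Moments, let $\boldsymbol\varphi=(\varphi_0,\dots,\varphi_H)^T$ with $H\ge2K+1$ fixed, and let $\|\boldsymbol z\|^2=\boldsymbol z^T\boldsymbol\Omega\boldsymbol z$ for a positive definite matrix $\boldsymbol\Omega$.

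**Corollary 3.1.** *For **Model 1** or **Model 2**, let $\hat{\boldsymbol\theta}$ minimize $\|\hat{\boldsymbol\varphi}-\boldsymbol\varphi(\boldsymbol\theta)\|$ over a compact parameter set containing $\boldsymbol\theta_0$. If $\hat{\boldsymbol\varphi}\to\boldsymbol\varphi(\boldsymbol\theta_0)$ in probability, then $\hat{\boldsymbol\theta}\to\boldsymbol\theta_0$ in probability.*

To see this, note that the triangle inequality gives $\|\boldsymbol\varphi(\hat{\boldsymbol\theta})-\boldsymbol\varphi(\boldsymbol\theta_0)\|\le2\|\hat{\boldsymbol\varphi}-\boldsymbol\varphi(\boldsymbol\theta_0)\|$, and that a continuous injection on a compact set has a continuous inverse.

### 3.2. Wavelet Moment Estimators

The Generalized Method of Wavelet Moments (Guerrier et al., 2013) matches the Haar wavelet variances

$$\nu_j^2=\operatorname{Var}\big((S-S')/2^j\big),\qquad j\ge1,$$

where $S$ and $S'$ are the sums of the series over two adjacent blocks of length $2^{j-1}$. Guerrier and Molinari (2016) carry their theorem over to this estimator under their Condition (C9), which assumes that the wavelet variances determine the spectral density. The next lemma, proved in Appendix A.4, shows that this assumption requires a restriction on the parameters.

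**Lemma 3.1.** *For **Model 1** with $K=2$, there are two distinct parameter vectors satisfying (C2) that have the same $\nu_j^2$ for every $j\ge1$.*

By Theorem 2.1 these two vectors have different covariance functions, and hence different spectral densities. The example uses coefficients of opposite signs, so it does not bear on models whose coefficients are all positive.

## 4. Conclusion

The covariance identifiability theorem of Guerrier and Molinari (2016) follows from evaluating the identity (2.2) at an explicit polynomial. Because this compares two arbitrary parameter vectors directly, both the determinant and the passage from local to global injectivity disappear. The same device of isolating one component covers the moving average and spatial models and gives the rank of the Jacobian.

## References

de Prony, G. (1795). Essai expérimental et analytique. *Journal de l'École Polytechnique*, 1(2):24–76.

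Diederichs, B., Kolountzakis, M. N. and Papageorgiou, E. (2021). How many Fourier coefficients are needed? arXiv:2107.10348.

Guerrier, S. and Molinari, R. (2016). On the identifiability of latent models for dependent data. arXiv:1607.05884.

Guerrier, S., Skaloud, J., Stebler, Y. and Victoria-Feser, M.-P. (2013). Wavelet-variance-based estimation for composite stochastic processes. *Journal of the American Statistical Association*, 108(503):1021–1030.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics*, 17(2):722–740.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, 4:2111–2245.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007. arXiv:1807.07237.

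Xu, H., Guerrier, S., Molinari, R. and Karemera, M. (2019). Multivariate signal modelling with applications to inertial sensor calibration. arXiv:1905.01480.

## Appendix A: Proofs

### A.1. Proof of Theorem 2.1

Suppose that $\varphi_h(\boldsymbol\theta)=\varphi_h(\tilde{\boldsymbol\theta})$ for $0\le h\le2K+1$, and let $R=\{\rho_1,\dots,\rho_K\}\cup\{\tilde\rho_1,\dots,\tilde\rho_K\}$. Fix $i$. Since $R$ has at most $2K$ elements, we can write

$$P(x)=x^2\prod_{r\in R\setminus\{\rho_i\}}(x-r)=\sum_{h=2}^{2K+1}p_hx^h.$$

This polynomial vanishes on $R\setminus\{\rho_i\}$, while $P(\rho_i)\ne0$ because $\rho_i\neq0$. Applying (2.2) to both parameter vectors gives

$$0\ne a_iP(\rho_i)=\sum_{h=2}^{2K+1}p_h\varphi_h(\boldsymbol\theta)=\sum_{h=2}^{2K+1}p_h\varphi_h(\tilde{\boldsymbol\theta})=\sum_{j=1}^K\tilde a_jP(\tilde\rho_j).$$

For the last sum to be non-zero, some $\tilde\rho_j$ must equal $\rho_i$. The sum then reduces to the single term $\tilde a_jP(\rho_i)$, so $\tilde a_j=a_i$.

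Each of the $K$ pairs $(\rho_i,a_i)$ therefore occurs among the $K$ pairs $(\tilde\rho_j,\tilde a_j)$. By the ordering in (C2) the two lists coincide, and so do the variances $\upsilon_i^2=(1-\rho_i^2)a_i$. Finally, (2.1) at lag 1 gives $Q^2=\tilde Q^2$, and at lag 0 it gives $\sigma^2=\tilde\sigma^2$. $\square$

### A.2. Proof of Lemma 2.1

Let a dot denote the derivative along a vector in the kernel of the Jacobian. Differentiating (2.2) gives

$$\sum_{j=1}^K\big(\dot a_jP(\rho_j)+a_j\dot\rho_jP'(\rho_j)\big)=0$$

for every multiple $P$ of $x^2$ of degree at most $2K+1$. Fix $i$ and put $E(x)=x^2\prod_{j\ne i}(x-\rho_j)^2$, which has degree $2K$ and satisfies $E(\rho_i)\neq0$. The choice $P=(x-\rho_i)E$ leaves $a_i\dot\rho_iE(\rho_i)=0$, so $\dot\rho_i=0$. The choice $P=E$ then leaves $\dot a_iE(\rho_i)=0$, so $\dot a_i=0$.

It follows that each $\upsilon_i^2=(1-\rho_i^2)a_i$ has derivative zero. By (2.1) at lags 1 and 0, so do $Q^2$ and $\sigma^2$. The kernel of this square matrix is thus trivial. $\square$

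### A.3. Proof of Theorem 2.2

We use the classical Rolle argument for exponential sums (see Pólya and Szegő, 1976, Part Five). Put $\lambda_j=\phi_j^{-c}$, with $c=1$ for (S1) and $c=2$ for (S2). Given two parameter vectors with equal covariances at $2N$ distinct distances $d$, let $\Lambda$ be the set of all $\lambda_j$ and $\tilde\lambda_j$. The function

$$f(s)=\sum_{j=1}^N\sigma_j^2e^{-\lambda_js}-\sum_{j=1}^N\tilde\sigma_j^2e^{-\tilde\lambda_js}=\sum_{\lambda\in\Lambda}w_\lambda e^{-\lambda s}$$

vanishes at the $2N$ points $s=d^c$.

If a smooth function $g$ has at least $n$ real zeros, then $g'+\lambda g=e^{-\lambda s}(e^{\lambda s}g)'$ has at least $n-1$ by Rolle's theorem. Fix $\mu\in\Lambda$ and, starting from $f$, apply this operation once for each of the at most $2N-1$ other elements of $\Lambda$. The result is

$$w_\mu e^{-\mu s}\prod_{\lambda\in\Lambda\setminus\{\mu\}}(\lambda-\mu),$$

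and it still has a zero. Hence $w_\mu=0$ for every $\mu$. Since the variances are positive and the ranges are strictly ordered, the two parameter vectors are equal. $\square$

### A.4. Proof of Lemma 3.1

Let $V(m)$ be the variance of the sum of $m$ consecutive observations. The identity $\operatorname{Var}(S-S')+\operatorname{Var}(S+S')=2\operatorname{Var}S+2\operatorname{Var}S'$ gives

$$4^j\nu_j^2=4V(2^{j-1})-V(2^j),$$

so it suffices to match $V(m)$ for $m=1$ and for all even $m$. Substituting (2.1) into $V(m)=m\varphi_0+2\sum_{h=1}^{m-1}(m-h)\varphi_h$ gives

$$V(m)=m\sigma^2+2Q^2+\sum_{i=1}^K\frac{a_i}{(1-\rho_i)^2}\Big(m(1-\rho_i^2)-2\rho_i+2\rho_i^{m+1}\Big).$$

Take $K=2$, $\rho_1=-r$, $\rho_2=r$ and $a_i=b(1-\rho_i)^2$, with $0<r<1$ and $b>0$. Then

$$V(m)=m\big(\sigma^2+2b(1-r^2)\big)+2Q^2+2b\big(r^{m+1}+(-r)^{m+1}\big).$$

The last term is $4br^2$ for $m=1$ and zero for even $m$. With a common value of $Q^2$, the choices $(r,b,\sigma^2)=(1/2,\,4,\,11)$ and $(1/3,\,9,\,1)$ both give $V(1)=21+2Q^2$ and $V(m)=17m+2Q^2$ for all even $m$. $\square$
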